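\documentclass[11pt, a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Vpi}{V^\pi}
\newcommand{\Api}{A^\pi}
\newcommand{\sigpi}{\sigma^2_\pi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Credit That Cancels:\\ Hidden Forks, a Square-Root Barrier,\\ and the Limits of Bisection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose all the return variance of a length-$T$ reasoning trajectory arises at a few \emph{critical forks}, each of policy variance at least $\tau$. We determine, up to constant factors, how many rollouts it takes to recover a share $\rho$ of the trajectory's token-level advantages in mean square. There are three findings. (i) Every fixed positive share requires $\Omega(\sqrt T/\tau^{3/2})$ rollouts once $\tau$ is small and $T\tau$ is large, although the expected number of forks is bounded independently of $T$. Bisection therefore guarantees no fixed share. (ii) For balanced forks there is a sharp threshold $\rho_\star=0.2216\ldots$, given by a zero of a confluent hypergeometric function. Shares below it cost $\Theta(\sqrt T/\tau^{3/2})$. Shares above it cost $\Theta(T/\tau)$, the price of examining every token. (iii) For binary forks of minority mass at least $\eps$, the transition occurs at shares of order $\eps$. Without a balance condition, every positive share costs $\Theta(T/\tau)$. The barriers $\sqrt T$ and $T$ persist when the value of any prefix can be queried exactly.
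\end{abstract}

\section{Introduction}

Li~\cite{li} writes the return variance of a deterministic reasoning process as a sum of policy variances $\sigpi(s)$, and calls $s$ a $\tau$-critical fork when $\sigpi(s)\ge\tau$. With rewards in $[0,1]$, a trajectory meets at most $1/(4\tau)$ such forks on average, whatever its length. The detector proposed there nevertheless spends rollouts at every state that passes a dispersion screen. At a constant detection scale its total budget can be of order $T/\tau$. The gap between the number of forks and the cost of finding them raises two questions:

\begin{enumerate}[label=(Q\arabic*), leftmargin=*]
\item \textbf{Partial recovery.} How many rollouts are needed to assign some fixed share of a trajectory's credit to the right tokens?
\item \textbf{The limit of partial recovery.} How large a share can be assigned for less than the cost of a full scan?
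\end{enumerate}

Existing methods span the range of budgets. VinePPO~\cite{vine} and forking-paths analysis~\cite{fpa} resample at every step or token, and recent work reduces that cost by subsampling, smoothing or selecting probes~\cite{fast,probepo}. OmegaPRM~\cite{omega} and pivotal token search~\cite{phi4} bisect. The authors of the latter observe that bisection can miss pivotal tokens when the success probability is far from monotone, and that observation is our starting point. On the theoretical side, Chen et al.~\cite{csrl} analyze variance estimation at given candidate states. Bandit change-point identification~\cite{lazzaro,graf} treats an arbitrary step function, where closely spaced jumps are expensive because they can cancel. A value function is more constrained: it is a martingale along the trajectory, so its jumps cannot always cancel. We are not aware of an earlier result that determines how much can cancel, or what this costs in rollouts.

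Section~\ref{sec:setup} states the answers to both questions. Section~\ref{sec:upper} proves a sharp martingale inequality and derives the upper bounds. Section~\ref{sec:lower} constructs the matching hard instances, and Section~\ref{sec:implications} discusses consequences and scope.

\section{Setup: Recovered Share as the Measure of Credit Assignment}
\label{sec:setup}

We use the deterministic model of~\cite{li}. States are prefixes over a finite alphabet, $\pi$ is a known policy, and an unknown function $R$ gives each length-$T$ sequence a reward in $[0,1]$. Put
\[
\Vpi(s)=\E_\pi[R\mid s],\qquad \Api(s,a)=\Vpi(s\oplus a)-\Vpi(s),\qquad \sigpi(s)=\E_{a\sim\pi}[\Api(s,a)^2].
\]
A trajectory $s_0,\dots,s_T$ drawn from $\pi$ has advantages $A_t=\Vpi(s_{t+1})-\Vpi(s_t)$ for $0\le t<T$. These are martingale differences, so
\begin{equation}
\E\|A\|_2^2=\sum_{t<T}\E[\sigpi(s_t)]=\Var(R)\le\tfrac14 .
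\label{eq:total}
\end{equation}

\begin{definition}[Pulsed instances]
An instance $(\pi,R)$ is \emph{$\tau$-pulsed} if $\Var(R)\ge\frac18$ and every state has either $\sigpi(s)=0$ or $\sigpi(s)\ge\tau$. States of the second kind are \emph{forks}. A $\tau$-pulsed instance is \emph{balanced} if at every fork the law of $\Api(s,a)$, $a\sim\pi(\cdot|s)$, is symmetric. For $0<\eps\le\frac12$, it is \emph{$\eps$-binary} if at every fork this law has two atoms, each of mass at least $\eps$.
\end{definition}

The constant $\frac18$ only fixes a scale. By~\eqref{eq:total}, a trajectory has at most $1/(4\tau)$ forks in expectation. Every $\frac12$-binary instance is balanced.

\begin{definition}[Resolvers and their share]
A \emph{resolver} is given $\pi$, $\tau$, an on-policy trajectory and its reward. It makes adaptive, possibly randomized probes and outputs $\hat A\in\mathbb R^T$. Its \emph{share} is
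\[
1-\frac{\E\|\hat A-A\|_2^2}{\E\|A\|_2^2}.
\]
We consider two kinds of probe. A \emph{rollout} names a time $t<T$ and a token $a$, and returns the reward of a fresh on-policy continuation of $s_t\oplus a$. An \emph{exact probe} names any prefix $s$, on or off the trajectory, and returns $\Vpi(s)$. The \emph{cost of share $\rho$} on a class is the least worst-case expected number of probes among resolvers with share at least $\rho$ on every instance of the class.
\end{definition}

The output $\hat A=0$ has share $0$, and the exact advantages have share $1$. An exact probe of a complete sequence evaluates its reward. Since $\pi$ is known, a lower bound for exact probes therefore bounds the number of reward evaluations of any tree search.

Let $f$ be the solution of
\begin{equation}
f'''(y)=-e^{y^2/2},\qquad f(0)=f''(0)=0,\qquad f'(0)=1,
\label{eq:f}
\end{equation}
that is, $f(y)=y\cdot{}_1F_1(-\frac12;\frac32;\frac{y^2}2)$. On $(0,\infty)$ it is strictly concave and tends to $-\infty$, so it has one positive zero, $b=2.1241\ldots$ Define
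\[
\rho_\star\triangleq b^{-2}=0.2216\ldots
\]

\begin{theorem}[The cost of a share]
\label{thm:main}
Fix $\rho\in(0,1)$ and $\eps\in(0,\frac12]$. There is $C$ such that, for all $\tau\le1/C$ and $T\ge C/\tau$, the cost of share $\rho$ is as follows. Both $C$ and the implied constants depend only on $\rho$ and $\eps$.
\begin{center}
\normalfont
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Class} & \textbf{Share} & \textbf{Rollouts} & \textbf{Exact probes}\\
\midrule
balanced, or $\frac12$-binary & $\rho<\rho_\star$ & $\Theta(\sqrt T/\tau^{3/2})$ & $\Theta(\sqrt{T/\tau})$\\
 & $\rho>\rho_\star$ & $\Theta(T/\tau)$ & $\Theta(T)$\\
\midrule
$\eps$-binary & $\rho<\eps/328$ & $\Theta(\sqrt T/\tau^{3/2})$ & $\Theta(\sqrt{T/\tau})$\\
 & $\rho>2\eps$ & $\Theta(T/\tau)$ & $\Theta(T)$\\
\midrule
all $\tau$-pulsed & every $\rho$ & $\Theta(T/\tau)$ & $\Theta(T)$\\
\bottomrule
\end{tabular}
\end{center}
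\end{theorem}

The proof is assembled at the end of Section~\ref{sec:lower}.

\section{Part of the Credit Cannot Cancel}
\label{sec:upper}

\subsection{A Sharp Inequality for Visible Credit}

For an interval of positions $I=\{l,\dots,l'-1\}$, define its \emph{displacement} and its \emph{credit} by
\[
D_I=\sum_{t\in I}A_t=\Vpi(s_{l'})-\Vpi(s_l),\qquad W_I=\sum_{t\in I}A_t^2 .
\]
Always $\E D_I^2=\E W_I$. When $D_I=0$, the values at the endpoints give no sign of the credit inside. The next result limits how much credit can be lost in this way.

\begin{proposition}[Visible credit]
\label{prop:visible}
Let $\rho_0=\rho_\star$ on balanced instances and $\rho_0=\eps/328$ on $\eps$-binary instances. For every interval $I$,
\begin{equation}
\E[W_I;\,D_I\ne0]\;\ge\;\rho_0\,\E W_I .
\label{eq:visible}
\end{equation}
More generally, there is an absolute constant $C_0$ such that for every $\gamma>0$,
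\begin{equation}
\E\big[W_I;\,|D_I|\ge\gamma\big]\;\ge\;\rho_0\,\E W_I-\E\big[C_0\gamma\sqrt{W_I}+\gamma^2;\,W_I>0\big].
\label{eq:robust}
\end{equation}
\end{proposition}

\begin{proof}
Appendix~\ref{app:visible}.
\end{proof}

The proof uses the special-function method by which Davis~\cite{davis} and Wang~\cite{wang} obtained sharp square-function inequalities for Brownian motion and conditionally symmetric martingales. Here the special function must vanish at zero displacement. Zeros of the same hypergeometric family occur for Bessel processes~\cite{deblassie}. Lemma~\ref{lem:gadgets} below shows that $\rho_\star$ cannot be increased in~\eqref{eq:visible}.

\subsection{Two Passes Collect the Visible Credit}

Cut the trajectory into blocks of about $\sqrt{T\tau}$ tokens, test each block for nonzero displacement, and scan the blocks that pass. This is Dorfman's two-stage pooling~\cite{dorfman}, with Proposition~\ref{prop:visible} controlling the loss from cancellation. Abandoning unpromising tests early, as in sequential thresholding~\cite{malloy}, avoids logarithmic factors.

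\begin{proposition}[Upper bounds]
\label{prop:upper}
Let $T\ge1/\tau$. On $\tau$-pulsed instances, any fixed share $\rho<1$ costs $O(T/\tau)$ rollouts or $O(T)$ exact probes. On either class of Proposition~\ref{prop:visible}, any fixed share $\rho<\rho_0$ costs $O(\sqrt T/\tau^{3/2})$ rollouts or $O(\sqrt{T/\tau})$ exact probes.
\end{proposition}

\begin{proof}
Appendix~\ref{app:upper}.
\end{proof}

One might expect three passes to recover a share $\rho_\star^2$ at a cost growing like $T^{1/3}$, and so on down to bisection. This is false. Once the cancelling blocks of a balanced martingale are erased, the remaining block displacements can be arbitrarily skewed, and a second round of cancellation can then remove almost all the credit.

\section{The Remaining Credit Can Be Hidden}
\label{sec:lower}

\subsection{Three Ways to Cancel}

A \emph{gadget} reads a fixed number of independent tokens in $\{\pm1\}$, called its \emph{width}, and moves an integer counter $z$ as a martingale from $0$. Tokens are uniform unless stated otherwise. Let $X$ be the final value of the counter.

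\paragraph{Skewed gadget} (width $L\ge2$). Token $0$ sets $z=\pm1$. For $1\le i<L$, token $i$ equals $+1$ with probability $i/(i+1)$. If $z\neq0$, then $+1$ moves $z$ one unit away from zero, so that $|z|$ goes from $i$ to $i+1$, and $-1$ resets $z$ to $0$. After a reset, $z$ stays at $0$.

\paragraph{Parabolic gadget} (width $L$, parameter $0<\beta<b$). Tokens are added to $z$ until the first time $t\ge1$ at which $z=0$ or $|z|\ge\beta\sqrt t$. After that, $z$ stays fixed. Square-root stopping boundaries go back to Breiman~\cite{breiman} and Shepp~\cite{shepp}.

\paragraph{Nested gadget} (width $1+Lm'$, parameters $n\ge2$ and $m'\ge4n^2$). The first token sets $z=\pm1$. The other tokens form $m'$ \emph{inner cells} of length $L$. Each inner cell has an independent Bernoulli label of rate $p'=2n^2/m'$. It \emph{opens} if its label is $1$ and $0<|z|<n$ at its start. In an open inner cell entered with $|z|=i$, tokens are added to $z$ until a step ends with $|z|\in\{0,i,i+1\}$ or the cell runs out. At all other times $z$ stays fixed.

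\medskip
Call a step of the counter \emph{hidden} if $X=0$, or if it lies in an inner cell that ends with the counter it began with. Let $Z$ be the sum of the squares of all steps, and $Y$ the sum of the squares of the steps that are not hidden. Thus $\E Z=\E X^2\ge1$. The \emph{exposure} of the gadget is $\E Y/\E Z$.

\begin{lemma}[Exposure]
\label{lem:gadgets}
The skewed gadget has exposure $1/L$. For every $\delta>0$, some parabolic gadget has exposure at most $\rho_\star+\delta$. For every $n$ there is $L$ such that the nested gadget has exposure at most $4/n$ for all $m'$. In each case $|z|\le\Lambda$ and $\E Z^2\le\Lambda$, for a constant $\Lambda$ that does not depend on $m'$.
\end{lemma}

\begin{proof}
Appendix~\ref{app:gadgets}.
\end{proof}

\subsection{Cancelled Credit Must Be Searched For}

We scatter copies of a gadget over the token tree. Their locations are drawn independently at every prefix, so a side branch carries no information about the locations further along the main trajectory. A copy that cancels can be deleted without changing any value, except on prefixes that stop or branch off inside it. Finding it therefore requires probing there.

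\begin{proposition}[Lower bounds]
\label{prop:lower}
Fix $\rho\in(0,1)$ and a gadget whose exposure bound in Lemma~\ref{lem:gadgets} is $\rho_1<\rho$. Let $\tau$ be sufficiently small and $T\tau$ sufficiently large. There is a family of $\tau$-pulsed instances, with binary tokens, binary rewards and a common policy, on which share $\rho$ costs
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item $\Omega(T/\tau)$ rollouts or $\Omega(T)$ exact probes, for the skewed and parabolic gadgets;
\item $\Omega(\sqrt T/\tau^{3/2})$ rollouts or $\Omega(\sqrt{T/\tau})$ exact probes, for the nested gadget.
\end{enumerate}
The instances are $\frac1L$-binary for the skewed gadget. For the other two they are $\frac12$-binary and the policy is uniform.
\end{proposition}

\begin{proof}
Appendix~\ref{app:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:upper} gives all the upper bounds. Every class in the table contains the $\frac12$-binary instances, so the nested gadget with $4/n<\rho$ gives the square-root lower bounds. The parabolic gadget gives the linear lower bound for $\rho>\rho_\star$. The skewed gadget with $L=\lfloor1/\eps\rfloor$ has $\eps\le1/L\le2\eps$ and gives the fourth row. The skewed gadget with $L>1/\rho$ gives the last row.
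\end{proof}

\section{Algorithmic Implications}
\label{sec:implications}

\paragraph{The token-by-token budget is optimal in order.}
No resolver guarantees even $23\%$ of the credit with $o(T/\tau)$ rollouts, already for balanced forks. The dispersion screen of~\cite{li} removes nothing from the balanced hard instances, because every state has the same next-token distribution. Scaling the budget by a constant factor, on the other hand, buys any fixed share below $1$.

\paragraph{Bisection has no fixed guaranteed share.}
For every $\rho>0$ there is a fixed $\tau$ at which every resolver making $o(\sqrt T)$ probes has share below $\rho$ on some instance, for all large $T$. This holds with exact probes, so more accurate value estimates do not repair it.

\paragraph{The fork taxonomy governs search.}
Li~\cite{li} separates Type~I forks, with minority mass near $\frac12$, from Type~II forks, with small minority mass. Theorem~\ref{thm:main} gives this local distinction a trajectory-level meaning. Up to constants, the minority mass is the largest share that can be guaranteed without a full scan.

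\paragraph{Scope.}
The lower bounds are worst-case statements about assigning credit along a given trajectory. They do not address the estimation of an averaged policy gradient. In the hard instances the text does not reveal where the forks are; a learned critic or a semantic cue can do better on tasks where it does. We have not determined the rollout cost at $\rho=\rho_\star$ itself, or the exact threshold for $\eps<\frac12$.

\section{Conclusion}

Having few critical forks does not make credit assignment cheap, because their effects on the value can cancel before a probe sees them. The martingale property protects a share $\rho_\star$ of balanced credit from one round of cancellation, and it protects no fixed share from two. These two facts produce the two costs, $\sqrt T/\tau^{3/2}$ and $T/\tau$, and the sharp threshold between them.

\clearpage
\appendix

\section{Proof of Proposition~\ref{prop:visible}}
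\label{app:visible}

As we move through $I$, let $(x,q)$ be the running sum of the advantages and of their squares. It starts at $(0,0)$, a step $d$ takes it to $(x+d,q+d^2)$, and $q=0$ implies $x=0$. For each class we construct a function $\Phi$ with $\Phi(0,0)=0$ such that, for every step law allowed in the class,
\begin{equation}
\E\,\Phi(x+d,q+d^2)\ge\Phi(x,q),\qquad
\Phi(x,q)\le q-\rho_0x^2,\qquad
\Phi(x,q)\le C_0|x|\sqrt q .
\label{eq:phi}
\end{equation}
The first property gives $\E\Phi(D_I,W_I)\ge0$. The second, used for $|x|\ge\gamma$, and the third, used for $|x|<\gamma$, give
\[
\Phi(x,q)+\rho_0x^2\le q\,\one\{|x|\ge\gamma\}+(C_0\gamma\sqrt q+\gamma^2)\one\{q>0\}.
\]
Taking expectations and using $\E D_I^2=\E W_I$ proves~\eqref{eq:robust}. Letting $\gamma\to0$ proves~\eqref{eq:visible}.

\subsection{Balanced forks}

\emph{Step 1: the special function.} By~\eqref{eq:f}, the function $f''-yf'+2f$ has second derivative $f''''-yf'''=0$, and it vanishes at $0$ together with its first derivative. Hence
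\begin{equation}
f''-yf'+2f=0.
\label{eq:ode}
\end{equation}
Taylor's theorem gives $f(1)\ge1-e^{1/2}/6>0$, so $b>1$. Define $H(0,0)=0$ and $H(x,q)=qf(|x|/\sqrt q)$ for $q>0$. With $y=|x|/\sqrt q$, equation~\eqref{eq:ode} yields
\[
H_q=f(y)-\tfrac12yf'(y)=-\tfrac12f''(y)=\tfrac12\int_0^{y}e^{u^2/2}\,du ,
\]
which is convex in $x$ on all of $\mathbb R$. For $x\ne0$ we have $H_{xx}=f''(y)=-2H_q$. At $x=0$ the derivative $H_x$ jumps upward by $2\sqrt q$.

\emph{Step 2: symmetric steps increase $H$ on average.} For $q>0$ and $d\ge0$ let
\[
\varphi(d)=H(x+d,q+d^2)+H(x-d,q+d^2).
\]
This function is locally Lipschitz. For $d>0$ with $d\ne|x|$, writing $r=q+d^2$,
\begin{align*}
\varphi'(d)&=H_x(x+d,r)-H_x(x-d,r)+2d\big[H_q(x+d,r)+H_q(x-d,r)\big]\\
&\ge-2\int_{x-d}^{x+d}H_q(u,r)\,du+2d\big[H_q(x+d,r)+H_q(x-d,r)\big]\;\ge\;0,
\end{align*}
because the trapezoid rule overestimates the integral of a convex function. Thus $\varphi(d)\ge2H(x,q)$. At $(x,q)=(0,0)$ the same inequality reads $2d^2f(1)\ge0$. Averaging over $|d|$ covers every symmetric step law.

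\emph{Step 3: majorization.} Let $\mu=2b/|f'(b)|$ and $g(y)=b^2-y^2-\mu f(y)$. Then $g(b)=g'(b)=0$ and $g'''>0$. Also $g''(0)=-2$, and $g''(b)=2b^2-2>0$ by~\eqref{eq:ode}. So for some $y_0\in(0,b)$, $g$ is concave on $[0,y_0]$ and convex on $[y_0,\infty)$. On the second interval $g\ge0$ by tangency at $b$. On the first, $g\ge\min\{g(0),g(y_0)\}\ge0$. Hence $\mu H(x,q)\le b^2q-x^2$. Finally $f(y)\le y$ for $y\ge0$, so $H\le|x|\sqrt q$. The function $\Phi=\mu H/b^2$ satisfies~\eqref{eq:phi} with $\rho_0=b^{-2}$.

\subsection{Binary forks}

Let $\lambda=\eps^{-1/2}\ge\sqrt2$, and put
\[
G(x,q)=(|x|-\lambda\sqrt q)_+^2,\qquad
\Phi(x,q)=\frac{9\lambda|x|\sqrt q-G(x,q)}{82\lambda^2}.
\]
The third property in~\eqref{eq:phi} is immediate. The second, with $\rho_0=\eps/328$, follows from $G\ge x^2/2-\lambda^2q$ and $9\lambda|x|\sqrt q\le x^2/4+81\lambda^2q$.

The first property holds at $(0,0)$ because $G(d,d^2)=0$. Otherwise, by scaling and reflection, take $q=1$ and $x\ge0$. Set $g(u)=(|u|-\lambda)_+^2$ and
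\[
\psi(d)=|x+d|\big(\sqrt{1+d^2}-1\big)\ge\tfrac13|x+d|\min\{d^2,|d|\}.
\]
Since $\E|x+d|\ge x$ and $G(x+d,1+d^2)\le g(x+d)$, it is enough to show
\begin{equation}
\E g(x+d)-g(x)\le9\lambda\,\E\psi(d).
\label{eq:drift}
\end{equation}

\emph{Case $x<\lambda/2$.} Here $g(x)=0$. If $g(x+d)>0$ then $|d|>\lambda/2>\frac23$, so $g(x+d)\le|x+d||d|\le\frac92\psi(d)$. This gives~\eqref{eq:drift}.

\emph{Case $x\ge\lambda/2$.} Let the atoms of $d$ be $u>0$ and $-v<0$. Their masses are $\frac v{u+v}$ and $\frac u{u+v}$, both at least $\eps$. Since $g'$ is $2$-Lipschitz, the left side of~\eqref{eq:drift} is at most $\E d^2=uv$. For the right side:
\begin{itemize}[leftmargin=*]
\item if $u\le1$, then $\E\psi\ge\frac{v}{u+v}\cdot\frac{\lambda u^2}{6}\ge\frac{\eps\lambda}6uv=\frac{uv}{6\lambda}$;
\item if $u>1$ and $v\le2x+u$, then $\E\psi\ge\frac v{u+v}\cdot\frac{(x+u)u}3\ge\frac{uv}6$;
\item if $u>1$ and $v>2x+u$, then $\E\psi\ge\frac u{u+v}\cdot\frac{v^2}6\ge\frac{uv}{12}$.
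\end{itemize}
As $9\lambda>12$, each of these gives~\eqref{eq:drift}. \qed

\section{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

Let $k=1/\tau\le T$. The expected number of $t$ with $A_t\ne0$ is at most $k$. Partition the positions into blocks of length $B=\lceil\sqrt{T/k}\,\rceil$, the last possibly shorter. There are at most $\min\{T,2\sqrt{Tk}\}$ blocks.

\emph{Exact probes.} Probing every $s_t$ gives share $1$. Alternatively, probe the block endpoints and then every state in the blocks with $D_I\ne0$. Output $A_t$ in these blocks and $0$ elsewhere. This costs $O(\sqrt{Tk}+kB)=O(\sqrt{Tk})$ in expectation, and has share at least $\rho_0$ by~\eqref{eq:visible}.

\emph{A rollout test.} Fix $\eta\in(0,1)$ and set
\[
\gamma=\eta\sqrt\tau,\qquad n=\lceil8\gamma^{-2}\ln(4/\eta)\rceil,\qquad J=1+\lceil\log_2(T/k)\rceil .
\]
A rollout from $s_t$ is obtained by drawing $a\sim\pi(\cdot|s_t)$ first; at $s_T$ we use the known reward. To test an interval $I$, run rounds $i=1,\dots,J$. In round $i$, estimate $D_I$ from $in$ fresh rollouts at each endpoint, and stop and reject if the estimate has absolute value below $\gamma/2$. Accept if no round rejects.

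Condition on the trajectory. By Hoeffding's inequality, round $i$ errs by at least $\gamma/2$ with probability at most $2e^{-in\gamma^2/8}\le\eta2^{-i}$. Therefore:
\begin{itemize}[leftmargin=*]
\item if $|D_I|\ge\gamma$, the test accepts with probability at least $1-\eta$;
\item if $D_I=0$, it accepts with probability at most $k/T$ and has expected cost $O(n)$;
\item its cost is always $O(nJ^2)$.
\end{itemize}

\emph{The full scan.} To \emph{scan} position $t$, test $\{t\}$. On rejection put $\hat A_t=0$. On acceptance, estimate $A_t$ from $n$ fresh rollouts at each endpoint; this estimate is unbiased with variance at most $\gamma^2$. Treating $A_t=0$, $0<|A_t|<\gamma$ and $|A_t|\ge\gamma$ separately, the conditional mean squared error is at most
\[
\eta A_t^2+\gamma^2\one\{A_t\ne0\}+\gamma^2k/T .
\]
Since $k\gamma^2=\eta^2$, these bounds sum over all $t$ to at most $3\eta$ in expectation. Scanning every position thus has share at least $1-24\eta$. Its expected cost is $O(n(T+kJ^2))=O(nT)$.

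\emph{Two passes.} Test every block, scan the positions in accepted blocks, and output $0$ elsewhere. Then
\[
\E\|\hat A-A\|_2^2\le\Var(R)-(1-\eta)\sum_I\E\big[W_I;|D_I|\ge\gamma\big]+3\eta .
\]
In expectation at most $k$ blocks have $W_I>0$, so $\sum_I\E\sqrt{W_I}\le\sqrt k$ by Cauchy--Schwarz and~\eqref{eq:total}. By~\eqref{eq:robust}, the sum in the display is at least $\rho_0\Var(R)-(C_0+1)\eta$. The share is therefore at least $\rho_0-O(\eta)$.

In expectation, at most $2k$ blocks are accepted, and at most $2k$ tests concern an interval of nonzero displacement. The expected cost is $O(n(\sqrt{Tk}+kB+kJ^2))=O(n\sqrt{Tk})$. A sufficiently small fixed $\eta$ gives $n=O(1/\tau)$ and proves both rollout bounds. \qed

\section{Proof of Lemma~\ref{lem:gadgets}}
\label{app:gadgets}

The skewed and parabolic gadgets have bounded $|z|$ and $Z$. In the nested gadget, $|z|\le n$ and $Z\le1+L\xi$, where the number $\xi$ of labels equal to $1$ is binomial with mean $2n^2$. This gives $\Lambda$.

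\subsection{The skewed gadget}

We have $\Prob(X\ne0)=\prod_{i=1}^{L-1}\frac i{i+1}=1/L$. On this event $|X|=L$ and $Y=L$. Hence $\E X^2=L$ and $\E Y=1$.

\subsection{The parabolic gadget}

Let $z_t$ be an unstopped simple random walk, and let $\theta$ be the first $t\ge1$ with $z_t=0$ or $|z_t|\ge\beta\sqrt t$. We first show that $\E\theta<\infty$.

Fix $\beta'\in(\beta,b)$. Since $f'(0)=1$ and $f>0$ on $(0,\beta']$, there is $\alpha>0$ with $f(y)\ge\alpha y^2$ on $[0,\beta']$. With $H$ as in Appendix~\ref{app:visible}, the function $U(x,t)=H(x,t)-\alpha x^2$ is nonnegative for $|x|\le\beta'\sqrt t$.

Suppose $\theta>t$ with $t$ large, and put $x=|z_t|$. Then $0\le x-1$ and $x+1\le\beta'\sqrt t$. On $x\ge0$, the function $H$ is smooth and satisfies $H_q+\frac12H_{xx}=0$. By scaling, $H_{qq}$, $H_{xxq}$ and $H_{xxxx}$ are $O(1/t)$ on $[0,\beta'\sqrt t]\times[t,t+1]$. Taylor's theorem gives
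\[
\tfrac12\big[U(x+1,t+1)+U(x-1,t+1)\big]-U(x,t)=-\alpha+O(1/t).
\]
So from some time $t_0$ on, until the walk stops, $U(z_t,t)$ is nonnegative and has drift at most $-\alpha/2$. Summing the drifts yields $\frac\alpha2\E(\theta-t_0)_+\le\E[U(z_{t_0},t_0);\theta>t_0]<\infty$.

In the gadget, $Y\le X^2/\beta^2$ when $\theta\le L$, and $Y\le L$ otherwise. Since $\E X^2\ge1$, the exposure is at most $\beta^{-2}+L\,\Prob(\theta>L)$. The last term tends to $0$ as $L\to\infty$ because $\E\theta<\infty$. Choose $\beta$ close to $b$, and then $L$ large.

\subsection{The nested gadget}

\emph{Total credit.} After the first token, $|z|$ is a martingale in $[0,n]$ that starts at $1$ and is frozen at $0$ and at $n$. Hence $\E|X|=1$ and $\E Z=\E X^2\le n$. Let $K'$ be the number of open inner cells. Each contains a step, so $\E K'\le n$. If $0<|X|<n$, then $0<|z|<n$ at the start of every inner cell. Each label is independent of the past, so
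\[
\E K'\ge p'm'\,\Prob(0<|X|<n),\qquad\text{whence}\qquad\Prob(0<|X|<n)\le\frac1{2n}.
\]
Together with $\E|X|=1$, this gives $n\Prob(|X|=n)\ge\frac12$. Therefore $\E X^2\ge n/2$.

\emph{Exposed credit.} Call an open inner cell \emph{unfinished} if it runs out before its stopping condition is met, and let $F$ count such cells. Any $n$ consecutive tokens pointing toward zero stop the walk, so $\E F\le n(1-2^{-n})^{\lfloor L/n\rfloor}$. Choose $L$, depending only on $n$, so that $2L\,\E F\le1$.

Suppose $X\ne0$. A finished cell that changes the counter then consists of one step from $|z|=i$ to $i+1$. Indeed, after a first step toward zero the walk would meet $i$ or $0$ before $i+1$. If there are $K''$ such cells, then $|X|\ge1+K''-LF$, and
\[
Y\le1+K''+LF\le|X|+2LF.
\]
When $X=0$ we have $Y=0$. Thus $\E Y\le2$, and the exposure is at most $4/n$. \qed

\section{Proof of Proposition~\ref{prop:lower}}
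\label{app:lower}

Constants in this appendix depend only on $\rho$ and the fixed gadget parameters. Put $\eta=(\rho-\rho_1)/20$. Choose $c=2^{-j}$ with $\tau\le c^2<4\tau$, and take $\tau$ small enough that $\Lambda c\le\eta/2$. For the nested gadget set $m'=\lceil c\sqrt T\rceil$.

\subsection{The instances}

Let $w$ be the width of the gadget. Divide the first $mw$ positions into $m=\lfloor(T-j)/w\rfloor$ \emph{outer cells} of length $w$. The policy draws tokens independently, with the gadget's token laws in each outer cell and uniformly afterwards.

Every prefix whose length is the start of an outer cell receives a Bernoulli label of rate $p=1/(\eta mc^2)$. For the nested gadget, every prefix whose length is the start of an inner cell receives a Bernoulli label of rate $p'$. All labels are independent, and $\omega$ denotes the whole labeling. When $T\tau$ is large,
\begin{equation}
p\asymp(T\tau)^{-1}\quad\text{(skewed, parabolic)},\qquad
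p\asymp p'\asymp(T\tau)^{-1/2}\quad\text{(nested)}.
\label{eq:rates}
\end{equation}
In particular, we may assume that all rates are at most $\frac12$.

Define a number $v$ along each token sequence, starting from $\frac12$. An outer cell \emph{opens} if, at its start, the label is $1$ and $v\in[\eta,1-\eta]$. In an open cell we run the gadget, using the labels met along the sequence, and $v$ moves by $c$ times each step of the counter. In other cells $v$ is constant. After the last cell, each of the next $j$ tokens $a$ moves $v$ to $v+a\min\{v,1-v\}$. Before these steps $v$ is a multiple of $2^{-j}$, and each step sends it to one of $0,1,2v,2v-1$, so it ends in $\{0,1\}$. Let $R_\omega$ be this final value.

For every fixed $\omega$, the process $v$ is a $[0,1]$-valued martingale under $\pi$. Hence $\Vpi=v$ and $\Var(R_\omega)=\frac14$. At every fork both advantages have magnitude at least $c$. So the instance is $\tau$-pulsed, and its forks have the stated masses. From now on $\E$ also averages over $\omega$, which is independent of the trajectory.

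Call a cell on the trajectory, outer or inner, \emph{null} if it is open and has displacement $0$. Let $K$ be the number of open outer cells on the trajectory. Each runs a fresh copy of the gadget, so~\eqref{eq:total} gives
\begin{equation}
c^2\,\E K\;\E Z\le\tfrac14,\qquad\text{and hence}\qquad\E K\le\frac1{4c^2}.
\label{eq:K}
\end{equation}
The expected credit that lies in outer cells but in no null cell is $c^2\,\E K\,\E Y\le\rho_1/4$.

Let $\bar v$ be the value after the last outer cell. If $\bar v\in[\eta,1-\eta]$, the same was true at the start of every outer cell. Therefore $\E K\ge pm\,\Prob(\bar v\in[\eta,1-\eta])$, and this probability is at most $\eta/4$. The final $j$ tokens thus carry expected credit $\E[\bar v(1-\bar v)]\le2\eta$. In total,
\begin{equation}
\E\sum_{t\text{ in no null cell}}A_t^2\;\le\;\frac{\rho_1}4+2\eta .
\label{eq:exposed}
\end{equation}

\subsection{Null cells are hard to find}

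\begin{lemma}[Switching]
\label{lem:switch}
Let $\mathcal C$ be the family of outer cells or the family of inner cells, and let $r$ be its label rate. Suppose a procedure makes $N$ probes and outputs a set $S$ of positions. Then
\[
\E\,\#\{I\in\mathcal C: I\text{ is null and meets }S\}\;\le\;4r\big(\E|S|+\kappa\,\E N\big),
\]
where $\kappa=1$ for exact probes and $\kappa=16\Lambda^2c^2/\eta$ for rollouts.
\end{lemma}

\begin{proof}
Assume $\E N<\infty$, and fix the trajectory. Each probe concerns a state: the prefix named by an exact probe, or the state $s_t\oplus a$ from which a rollout starts. Its \emph{site} is the length of the longest common prefix of that state and the trajectory. For $I=\{l,\dots,l'-1\}\in\mathcal C$, let $N_I$ count the probes with site in $I$, and let $E_I$ be the event that $S$ meets $I$.

Let $I$ be null under $\omega$. Obtain $\omega'$ by changing the label of $s_l$ from $1$ to $0$. A state with site below $l$ does not extend $s_l$, so its value is unchanged. A state with site at least $l'$ extends $s_{l'}$. Because $I$ is null, the construction reaches $s_{l'}$ with the same value and counter under both labelings, so this state's value is also unchanged. Hence the two instances give the trajectory the same reward, and they differ only on probes with site in $I$.

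We claim that
\begin{equation}
\Prob_\omega(E_I)\le2\,\Prob_{\omega'}(E_I)+2\kappa\,\E_{\omega'}N_I .
\label{eq:change}
\end{equation}
With exact probes, the two runs can be coupled to agree until the first probe with site in $I$, which proves~\eqref{eq:change}.

With rollouts, a probe with site in $I$ starts from an extension of $s_l$ of length at most $l'$. Under either labeling, its value is within $\Lambda c$ of the value at the start of the outer cell containing $I$, which lies in $[\eta,1-\eta]$. The two Bernoulli means thus lie in $[\eta/2,1-\eta/2]$ and differ by at most $2\Lambda c$. The binary relative entropy satisfies
\[
(\sqrt x-\sqrt y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)},
\]
so each such probe has divergence at most $\kappa$. The change-of-measure inequality for adaptive sampling~\cite[Lemma~1]{kcg} says that the binary relative entropy of any event determined at the stopping time is at most the expected sum of the divergences of the probes made. Here it gives
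\[
\mathrm{kl}\big(\Prob_{\omega'}(E_I),\Prob_\omega(E_I)\big)\le\kappa\,\E_{\omega'}N_I,
\]
and~\eqref{eq:change} follows from the lower bound on $\mathrm{kl}$.

For fixed $I$ the map $\omega\mapsto\omega'$ is injective, and $\Prob(\omega)=\frac r{1-r}\Prob(\omega')\le2r\,\Prob(\omega')$. Summing~\eqref{eq:change} over the labelings under which $I$ is null gives
\[
\Prob(I\text{ is null},\,E_I)\le4r\big(\Prob(E_I)+\kappa\,\E N_I\big).
\]
The cells of $\mathcal C$ are disjoint, so $\sum_I\one\{E_I\}\le|S|$ and $\sum_IN_I\le N$. Sum over $I$ and average over the trajectory.
\end{proof}

\subsection{From share to probes}

Suppose a resolver has share at least $\rho$ on every $R_\omega$. Then
\[
\E\sum_t\big(2\hat A_tA_t-\hat A_t^2\big)\ge\frac\rho4,\qquad
\E\|\hat A\|_2^2\le2\E\|\hat A-A\|_2^2+2\E\|A\|_2^2\le1 .
\]
Let $S=\{t:|\hat A_t|\ge\eta c\}$, so that $\E|S|\le(\eta c)^{-2}$. Each term $2\hat A_tA_t-\hat A_t^2$ is at most $A_t^2$. For $t\notin S$ it is also at most $2\eta c|A_t|\le2\eta A_t^2$, since nonzero advantages have magnitude at least $c$. Combining this with~\eqref{eq:total} and~\eqref{eq:exposed},
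\begin{equation}
\frac\rho4\le\frac{\rho_1}4+2\eta+\frac\eta2+\sum_{\mathcal C}\E\sum_{I\in\mathcal C}W_I\,\one\{I\text{ is null and meets }S\},
\label{eq:split}
\end{equation}
where $\mathcal C$ ranges over the one or two families of cells.

For either family, $\E\sum_{I\in\mathcal C}W_I^2\le c^4\,\E K\,\E Z^2\le\Lambda c^2/4$ by~\eqref{eq:K}. Let $r$ be the larger label rate. Apply Cauchy--Schwarz and Lemma~\ref{lem:switch} to~\eqref{eq:split}, and use $\rho-\rho_1=20\eta$:
\[
\tfrac52\eta\;\le\;2\sqrt{\Lambda r\big(\eta^{-2}+\kappa c^2\,\E N\big)} .
\]
Hence $r(\eta^{-2}+\kappa c^2\E N)\ge\eta^2/\Lambda$. By~\eqref{eq:rates}, $r\eta^{-2}\le\eta^2/(2\Lambda)$ once $T\tau$ is large, and then
\[
\E N\ge\frac{\eta^2}{2\Lambda r\kappa c^2}.
\]
This is $\Omega(T/\kappa)$ for the skewed and parabolic gadgets, and $\Omega(\sqrt{T/\tau}/\kappa)$ for the nested gadget. Some labeling $\omega$ has at least this expected cost. Since $\kappa=1$ for exact probes and $\kappa\asymp\tau$ for rollouts, the proposition follows. \qed

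\end{document}
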